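# The optimal penalty for sparse minimum Redundancy Maximum Relevance feature selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse minimum Redundancy Maximum Relevance (SmRMR) is known to recover its target when that target is sparse and the redundancy matrix is well conditioned. We determine what can be guaranteed once these conditions are removed. A set of $m$ selected features is judged by its share of the criterion value reached by the best $s$ features. Under sparsity alone, every coordinatewise minimizer of SmRMR with the $\ell_{2/3}$ penalty secures the share $m/(m+s)$, up to sampling error, for every value of the tuning parameter. Unless NP = RP, no polynomial-time procedure guarantees more. The LASSO, SCAD and the usual MCP guarantee no positive share. Without sparsity the computational limit is unchanged, but no separable penalty reaches it. The $\ell_{2/3}$ penalty is again optimal, with the share $(3-\sqrt5)/2$ when $m=s$. The guarantees cover HSIC and the projection correlation, and the matching impossibility results are proved for HSIC.

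## 1 Introduction

Penalization turns the choice of a few variables among many into a continuous optimization problem. Its theory usually assumes a sparse target and a well-conditioned loss. Under such conditions the SCAD penalty of Fan and Li (2001) and the MCP of Zhang (2010) behave almost as if the support were known.

The minimum Redundancy Maximum Relevance (mRMR) criterion of Peng et al. (2005) rewards dependence between features and response, and charges for dependence among features. Its continuous versions include the HSIC-LASSO of Yamada et al. (2014) and the non-convex variants of Poignard and Yamada (2020). Naylor et al. (2025) call this family SmRMR. They prove that, with SCAD or MCP, some local minimizer is consistent and identifies the zero coefficients. Their Assumption 3.1, with sparsity, says that $s$ features account for all the relevance. Their Assumption 3.2 bounds the eigenvalues of the redundancy matrix away from zero and infinity. It therefore excludes the nearly duplicated features that mRMR was designed for.

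Related guarantees also depend on conditioning. Gurumoorthy et al. (2019) study the same quadratic set function in prototype selection. Extending Das and Kempe (2011), they obtain greedy approximation ratios that vanish with the restricted eigenvalue. The closest work is Liu and Barber (2020). They show that the best iterative thresholding rule matches the best $s$-sparse fit with about $(2\kappa-1)s$ variables, where $\kappa$ is the restricted condition number. They also find that continuous rules fail and that $\ell_{2/3}$ thresholding is nearly optimal. On the negative side, Zhang et al. (2017) construct bad local minima for separable penalties, and Foster et al. (2015) prove hardness for sparse regression. Under a Small-Set Expansion hypothesis, Lin et al. (2026) rule out efficiently matching the best fit with $O(\kappa^{1-\gamma}s)$ variables, for any $\gamma>0$. These results do not identify the share of the optimum that is attainable regardless of conditioning.

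We compute that share for SmRMR and obtain three results.

- We find the exact worst-case share for each standard penalty (Theorems 3.1 and 3.3).
- We show that $\ell_{2/3}$ is exactly optimal among separable penalties, for every ratio $s/m$, with or without sparsity (Corollary 3.2 and Theorem 3.3).
- We show that dropping either assumption limits all polynomial-time procedures to $m/(m+s)$ (Theorem 4.1). Under sparsity, every coordinatewise minimizer for the $\ell_{2/3}$ penalty meets this limit.

Section 2 sets up the problem. Section 3 compares penalties, and Section 4 treats arbitrary procedures. Auxiliary lemmas and proofs are in the appendices.

***Notations.*** We write $|S|$ for cardinality, $\mathbf 1_S$ for an indicator vector and $\|\theta\|_D^2=\theta^\top D\theta$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Vector inequalities are coordinatewise.

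## 2 Framework

### 2.1 Penalized mRMR

Let $\mathrm D$ be the normalized HSIC or the squared projection correlation, as defined in Section 2.4 of Naylor et al. (2025). Put $D_{kl}=\mathrm D(X_k,X_l)$ and $d_k=\mathrm D(X_k,Y)$ for $1\le k,l\le p$. Both measures are non-negative, normalized inner products of centered kernels. Hence

$$
\begin{pmatrix}D&d\\ d^\top&1\end{pmatrix}\ \text{is positive semidefinite, with non-negative entries and unit diagonal.}\tag{2.1}
$$

The V-statistic estimators $(\widehat D,\widehat d)$ from $n$ observations have the same structure. Our guarantees use no other property of the measure. For an $m$-sparse $\theta\ge0$, (2.1) gives

$$
m^{-1/2}\|\theta\|_1\le\|\theta\|_2\le\|\theta\|_D,\qquad d^\top\theta\le\|\theta\|_D.\tag{2.2}
$$

The SmRMR criterion is

$$
\tfrac12\theta^\top\widehat D\theta-\widehat d^\top\theta+\sum_{k=1}^p\lambda^2P(\theta_k/\lambda),\qquad\theta\ge0.\tag{2.3}
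$$

A *coordinatewise minimizer* is a point at which no change of a single coordinate lowers (2.3); see Beck and Eldar (2013). Global minimizers and fixed points of coordinate descent are examples. A *stable point* is a coordinatewise minimizer that is also a local minimizer.

Sampling error enters through

$$\varepsilon_n=\max\{\|\widehat D-D\|_{\max},\|\widehat d-d\|_\infty\}.$$

Lemmas A.1 and A.2 of Naylor et al. (2025) bound the probability of an entrywise deviation $t$ by $O(e^{-cnt^2})$. When their constants are uniform, $\varepsilon_n=O_p(\sqrt{\log(p)/n})$.

In our examples, HSIC uses the Gaussian kernel $e^{-(x-x')^2/2}$ on scalar variables.

### 2.2 Efficiency of a selected set

Define

$$
V(S)=\max_{\theta}\{2d^\top\theta-\|\theta\|_D^2\}=\max_{\|v\|_D=1}(d^\top v)^2,\qquad V_s=\max_{|S|\le s}V(S),
$$

where $\theta,v\ge0$ are supported in $S$, and $V(\emptyset)=0$. Thus $V(S)\in[0,1]$ is the fraction of the population mRMR loss that the features in $S$ can remove. We call $V(S)/V_s$ the *efficiency* of $S$.

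**Assumption 2.1.** $d=D\theta_0$ for some $s$-sparse $\theta_0\ge0$.

This is the orthogonality and sparsity condition of Naylor et al. (2025). It implies $V_s=\|\theta_0\|_D^2$. With their eigenvalue, signal and sample size conditions added, their Theorems 3.5 and 3.6 yield a set of $s$ features with efficiency one.

### 2.3 Penalty functions

A *penalty* is any lower semicontinuous $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$ and

$$\inf_{x>0}\{x/2+P(x)/x\}=1.\tag{2.4}$$

A positive infimum means that weak features are set to zero, and the value $1$ is obtained by rescaling $\lambda$. The thresholding rule of $P$ is

$$T(u)=\operatorname*{argmin}_{x\ge0}\psi_u(x),\qquad\psi_u(x)=\tfrac12(x-u)^2+P(x).$$

**Definition 2.2.** A penalty is *regular with jump* $\tau\in[0,1]$ if the elements of $T(u)$ tend to $\tau$ as $u\downarrow1$, and if, for all $u$, every nonzero $x\in T(u)$ satisfies

$$x\ge\tau,\qquad u-x\le1,\qquad x(u-x)\ge\tau(1-\tau).$$

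The last condition is adapted from condition (11) of Liu and Barber (2020). Lemma A.2 shows that the standard penalties are regular:

- the LASSO, SCAD, and MCP with $b_{\rm mcp}>1$ have $\tau=0$;
- the $\ell_0$ penalty and MCP with $b_{\rm mcp}<1$ have $\tau=1$;
- the bridge penalty $P(x)\propto x^\nu$, $0<\nu<1$, has $\tau=2(1-\nu)/(2-\nu)$.

In particular, the $\ell_{2/3}$ penalty $P(x)=\frac38(2x)^{2/3}$ has $\tau=1/2$.

## 3 Efficiency of penalized mRMR

For $\rho>0$, put $f_\tau(q)=q+\tau(1-\tau)/q$ and define

$$
\begin{aligned}
\alpha_\tau(\rho)&=\max\{e\in[0,1]:\ e(\sqrt\rho+eq)\le f_\tau(q)\ \text{for all }q>\tau\},\\
\beta_\tau(\rho)&=\max\{e\in[0,1]:\ e(\sqrt\rho+q)\le f_\tau(q)\ \text{for all }q>\tau\}.
\end{aligned}\tag{3.1}
$$

The squares of these numbers turn out to be the worst-case efficiencies with and without Assumption 2.1. We begin with the guarantee.

**Theorem 3.1.** *Let $P$ be regular with jump $\tau$ and let $\lambda>0$. Let $\widehat\theta$ be any coordinatewise minimizer of (2.3), with support $\widehat S$ of size $m\ge1$. For every $s\ge1$,*

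$$
\sqrt{V(\widehat S)}\ \ge\ \beta_\tau(s/m)\sqrt{V_s}-3(m+\sqrt{ms})\,\varepsilon_n.
$$

*Under Assumption 2.1, $\beta_\tau$ can be replaced by $\alpha_\tau$.*

The inequality holds for every sample, so $\lambda$ may depend on the data. It needs no eigenvalue or minimum signal condition, and $p$ enters only through $\varepsilon_n$.

**Corollary 3.2.** *For the $\ell_{2/3}$ penalty, with $\eta=6(m+\sqrt{ms})\varepsilon_n$,*

$$
V(\widehat S)\ge\frac{m}{m+s}V_s-\eta\quad\text{under Assumption 2.1},
$$

*and in all cases*

$$
V(\widehat S)\ge\Big(\frac{2}{1+\sqrt{1+4s/m}}\Big)^2V_s-\eta.
$$

The next result shows that Theorem 3.1 is exact, and that no penalty improves on Corollary 3.2.

**Theorem 3.3.** *Let $\mathrm D$ be the normalized HSIC. Fix any penalty $P$, a rational $\rho>0$ and $\epsilon>0$. For all large $m$ such that $s=\rho m$ is an integer, there are a law of $(X,Y)$, a value $\lambda>0$ and a set $S$ of $m$ features with two properties. With probability tending to one as $n\to\infty$, $S$ is the support of a stable point of (2.3). Moreover,*

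$$V(S)/V_s\le\beta_{1/2}(\rho)^2+\epsilon.$$

*The same holds for a law satisfying Assumption 2.1, with $\alpha_{1/2}$ in place of $\beta_{1/2}$. If $P$ is regular with jump $\tau$, the index $1/2$ can be replaced by $\tau$ in both statements. In each case the eigenvalues of $D$ lie in a compact subset of $(0,\infty)$ that does not depend on $m$.*

By Lemma A.3, every jump $\tau\neq1/2$ is strictly worse than $1/2$, for every $\rho$. So $2/3$ is the only optimal bridge exponent. Theorem 3.3 does not conflict with Naylor et al. (2025). In its sparse example the entries of $\theta_0$ are of order $\lambda$, which their Assumption 3.4 excludes.

For the usual penalties, neither global optimization nor tuning repairs the failure in general. Keeping only the largest coefficients, as in the screening step of Naylor et al. (2025), does not repair it either.

**Proposition 3.4.** *Take either association measure, and take the LASSO, SCAD, MCP with $b_{\rm mcp}>1$, or no penalty. There is a constant $C$ such that, for all $m$ and $s$, some Gaussian law of $(X,Y)$ has the following property. For every $\lambda$, the population version of (2.3) has a unique minimizer. Either it is zero, or its $m$ largest coordinates form a set of efficiency at most $C/s$.*

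## 4 Computational limits

A *polynomial-time procedure* is a randomized algorithm that receives $p$, $s$ and independent draws of $(X,Y)$, runs in time polynomial in $p$, and returns a set $\widehat S$.

Call a law *admissible* if $Y$ is uniform on $\{-1,1\}$, the $X_k$ are integers of absolute value at most $2^{4p}$, $\mathrm{HSIC}(X_k,X_k)\ge p^{-3}$, and $V_s\ge p^{-2}$. For such laws, polynomially many observations make $s\varepsilon_n/V_s$ negligible. By (B.8) below, exhaustive search then finds $s$ features of efficiency $1-o_p(1)$.

**Theorem 4.1.** *Let $\mathrm D$ be the normalized HSIC and suppose $\mathrm{NP}\ne\mathrm{RP}$. For every $\epsilon>0$ there is a constant $C$ such that the conclusion below holds for each of these two classes of admissible laws:*

1. *Assumption 2.1 holds, the nonzero entries of $\theta_0$ are at least $p^{-2}$, and $0<\lambda_{\min}(D)\le\lambda_{\max}(D)\le C$;*
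2. *$1/C\le\lambda_{\min}(D)\le\lambda_{\max}(D)\le C$.*

*No polynomial-time procedure achieves*

$$
\frac{V(\widehat S)}{V_s}\ge\frac{|\widehat S|}{|\widehat S|+s}+\epsilon\tag{4.1}
$$

*with probability at least $1/2$, for all large $p$, all $s$ and all laws in the class.*

In the first class, $\theta_0$ is the unique population minimizer, and the uniform lower eigenvalue bound is missing. In the second, sparsity is missing. Either omission lowers the efficiency that can be guaranteed with $s$ features from $1$ to $1/2$.

The reduction follows the partition system method of Feige (1998). A related factor $2$ for quadratic congestion costs appears in Paccagnan and Gairing (2021).

The limit can be attained without Assumption 2.1, by Maurey's sampling argument (Pisier, 1981).

**Proposition 4.2.** *For every $m$, one convex quadratic program and a polynomial-time rounding give a set $\widehat S$ with $|\widehat S|\le m$ and*

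$$V(\widehat S)\ge\frac m{m+s}V_s-6m\varepsilon_n\quad\text{for all }s.$$

Table 1 collects the constants.

| Method | With Assumption 2.1 | Without it |
|---|---|---|
| LASSO, SCAD, MCP with $b_{\rm mcp}>1$ | $0$ | $0$ |
| $\ell_0$, MCP with $b_{\rm mcp}<1$ | $(3-\sqrt5)/2\approx0.382$ | $1/4$ |
| $\ell_{2/3}$, optimal among penalties | $1/2$ | $(3-\sqrt5)/2$ |
| Best polynomial-time procedure, if NP ≠ RP | $1/2$ | $1/2$ |

*Table 1: Exact worst-case efficiency for HSIC at $m=s$, without sampling error. The first three rows concern coordinatewise minimizers.*

The reciprocal of $(3-\sqrt5)/2$ is also the price of anarchy of weighted linear congestion games (Awerbuch et al., 2005), which comes from a similar quadratic inequality.

## 5 Conclusion

For procedures that run in polynomial time, neither structural assumption of Naylor et al. (2025) can be removed at no cost. What remains is the efficiency $m/(m+s)$. Under sparsity, SmRMR attains it with the $\ell_{2/3}$ penalty. Without sparsity, the same penalty is optimal, but sampling from a convex solution has a strictly better guarantee.

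These are worst-case statements, and a particular algorithm may avoid the stable points of Theorem 3.3. We have not proved Theorems 3.3 and 4.1 for the projection correlation or for data-dependent bandwidths.

## References

- Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.
- Awerbuch, B., Azar, Y. and Epstein, A. (2005). The price of routing unsplittable flow. *STOC*.
- Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23.
- Das, A. and Kempe, D. (2011). Submodular meets spectral. *ICML*.
- Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.
- Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.
- Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.
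- Gurumoorthy, K. S., Dhurandhar, A., Cecchi, G. and Aggarwal, C. (2019). Efficient data representation by selecting prototypes with importance weights. arXiv:1707.01212.
- Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9. arXiv:1804.08841.
- Naylor, P., Poignard, B., Climente-González, H. and Yamada, M. (2025). Sparse minimum Redundancy Maximum Relevance for feature selection. arXiv:2508.18901.
- Paccagnan, D. and Gairing, M. (2021). In congestion games, taxes achieve optimal approximation. *EC*.
- Peng, H., Long, F. and Ding, C. (2005). Feature selection based on mutual information. *IEEE Trans. Pattern Anal. Mach. Intell.* 27.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
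- Poignard, B. and Yamada, M. (2020). Sparse Hilbert-Schmidt Independence Criterion regression. *AISTATS*.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- Yamada, M., Jitkrittum, W., Sigal, L., Xing, E. P. and Sugiyama, M. (2014). High-dimensional feature selection by feature-wise kernelized Lasso. *Neural Comput.* 26.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
- Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.

## Appendix A. Preliminary results

**Lemma A.1.** *Let $P$ be a penalty.*

1. *$T(u)$ is nonempty. It equals $\{0\}$ for $u<1$ and excludes $0$ for $u>1$.*
2. *If $u<u'$, $x\in T(u)$ and $x'\in T(u')$, then $x\le x'$.*
3. *If $u_i\to u$ and $x_i\in T(u_i)$, then $(x_i)$ is bounded and its limit points lie in $T(u)$.*
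4. *Almost every $u$ is **good**, meaning that $T(u)=\{x\}$ and, for some $c>0$, $\psi_u(y)\ge\psi_u(x)+c(y-x)^2$ for all $y\geq 0$ near $x$.*

*Proof.* Parts 1 and 3 follow from coercivity, lower semicontinuity and (2.4). Adding the two optimality inequalities gives $(u'-u)(x'-x)\ge0$, which proves part 2.

For part 4, let $g(y)=y^2/2+P(y)$ and $g^*(u)=\max_{y\ge0}\{uy-g(y)\}$. The function $g^*$ is finite and convex, and $T(u)\subseteq\partial g^*(u)$. At almost every $u$ it has a second-order Taylor expansion. There $T(u)=\{x\}$, and for some $C>0$ and all small $|t|$,

$$g^*(u+t)\le g^*(u)+xt+Ct^2.$$

Insert $t=(y-x)/(2C)$ in $g(y)\ge(u+t)y-g^*(u+t)$. This gives the claim with $c=1/(4C)$. ∎

**Lemma A.2.** *The penalties listed in Section 2.3 are regular, with the stated jumps.*

*Proof.* Each is differentiable on $(0,\infty)$, so a nonzero $x\in T(u)$ satisfies $u-x=P'(x)$.

For the LASSO, SCAD and MCP with $b_{\rm mcp}>1$, the function $\psi_u$ is strictly convex, $T(1)=\{0\}$ and $0\le P'\le1$. Hence $\tau=0$.

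For MCP with $b_{\rm mcp}<1$, $\psi_u$ is strictly concave wherever $P'>0$. A nonzero minimizer therefore has $P'(x)=0$, as it does for $\ell_0$. In both cases $x=u\ge1$, so $\tau=1$.

For the bridge penalty, the infimum in (2.4) is attained at a single point $\tau$. There $\tau/2=(1-\nu)P(\tau)/\tau$, which gives $\tau=2(1-\nu)/(2-\nu)$. Thus $T(1)=\{0,\tau\}$ and $P'(\tau)=1-\tau$. By Lemma A.1, nonzero minimizers are at least $\tau$ and tend to $\tau$ as $u\downarrow1$. The other two inequalities hold because $P'(x)$ decreases and $xP'(x)$ increases. ∎

**Lemma A.3.** *We have $\alpha_0=\beta_0=0$ and*

$$
\alpha_{1/2}=\frac1{\sqrt{1+\rho}},\quad
\beta_{1/2}=\frac2{1+\sqrt{1+4\rho}},\quad
\alpha_1=\frac{\sqrt{\rho+4}-\sqrt\rho}2,\quad
\beta_1=\frac1{1+\sqrt\rho}.
$$

*For $\tau\ne1/2$, $\alpha_\tau<\alpha_{1/2}$ and $\beta_\tau<\beta_{1/2}$.*

*Proof.* For $z\in[0,1]$, let $g_\tau(z)=\inf_{q>\tau}\{zq+\tau(1-\tau)/q\}$. The conditions in (3.1) read

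$$e\sqrt\rho\le g_\tau(1-e^2)\qquad\text{and}\qquad e\sqrt\rho\le g_\tau(1-e),$$

respectively. The formulas follow from $g_0=0$, $g_{1/2}(z)=\sqrt z$ and $g_1(z)=z$.

Let $0<z<1$ and $\tau>0$. At $q=\tau/\sqrt z>\tau$, the function being minimized equals $\sqrt z$ and has derivative $z(2\tau-1)/\tau$. Hence $g_\tau(z)<\sqrt z$ unless $\tau=1/2$. The strict inequalities follow. ∎

We next build laws with a prescribed HSIC structure. Take nonempty sets $A_1,\dots,A_p\subseteq\{1,\dots,N\}$, numbers $\pi_i>0$ with $2\sum_i\pi_i\le1$, numbers $t_i\in[0,1]$ and an integer $M\ge1$.

Let $Z$ take each of the values $i$ and $-i$ with probability $\pi_i$, and the value $0$ otherwise. Let $B$ be independent of $Z$ and uniform on $\{1,\dots,M\}$. With $t_0=0$, set

$$
X_k=\begin{cases}MZ,&|Z|\in A_k,\\ B,&\text{otherwise,}\end{cases}
\qquad Y\in\{-1,1\},\quad \mathbb E[Y\mid Z,B]=\operatorname{sgn}(Z)\,t_{|Z|}.\tag{A.1}
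$$

Let $\phi$ be the feature map of the Gaussian kernel. Write $H_{kl}=\mathrm{HSIC}(X_k,X_l)$, $J_k=\|\mathbb E[Y\phi(X_k)]\|^2$ and $\Pi_k=\sum_{i\in A_k}\pi_i^2$.

**Lemma A.4.** *For the law (A.1), $H$ does not depend on $(t_i)$, $D_{kl}=H_{kl}/\sqrt{H_{kk}H_{ll}}$ and $d_k=J_k/\sqrt{H_{kk}}$. With absolute constants in the error terms,*

$$
H_{kl}=2\sum_{i\in A_k\cap A_l}\pi_i^2(1-2\pi_i)+4\Pi_k\Pi_l+O(1/M),\tag{A.2}
$$

$$
J_k=\Big\|\sum_{i\in A_k}\pi_it_i\{\phi(Mi)-\phi(-Mi)\}\Big\|^2=2\sum_{i\in A_k}\pi_i^2t_i^2+O(1/M).\tag{A.3}
$$

*Proof.* On $\{-1,1\}$ the kernel has the form $c_0+c_1yy'$ with $c_1>0$, and $\mathbb EY=0$. Thus $\mathrm{HSIC}(Y,Y)=c_1^2$ and $\mathrm{HSIC}(X_k,Y)=c_1J_k$, which gives $d_k$. The first equality in (A.3) follows from the symmetry of $Z$ and the independence of $B$.

For two independent copies, compare $K_k=e^{-(X_k-X_k')^2/2}$ with $K_k^0=\mathbf 1\{Z=Z',\,|Z|\in A_k\}$. If $|Z|$ and $|Z'|$ both lie in $A_k$, they differ by at most $e^{-M^2/2}$. Otherwise $K_k^0=0$, and the conditional mean of $K_k$ is at most $M^{-1}\sum_{i\in\mathbb Z}e^{-i^2/2}$. So $\mathbb E|K_k-K_k^0|\le3/M$.

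Both kernels take values in $[0,1]$. Replacing $K_k$ by $K^0_k$ therefore changes $H_{kl}$ and $J_k=\mathbb E[K_kYY']$ by $O(1/M)$. After the replacement, $J_k$ becomes $2\sum_{i\in A_k}\pi_i^2t_i^2$, and $H_{kl}$ becomes

$$\sum_{|z|\in A_k,\ |z'|\in A_l}\operatorname{Cov}(\mathbf 1\{Z=z\},\mathbf 1\{Z=z'\})^2.$$

Expanding the covariances gives (A.2). ∎

**Lemma A.5.** *Let $a$ be a measure on $\{1,\dots,N\}$ with positive weights $a_i$, and let*

$$D_{kl}=a(A_k\cap A_l)\big/\sqrt{a(A_k)a(A_l)}.$$

*There are matrices $D'$ arbitrarily close to $D$ with the following property. For every $d'\ge0$ and all small $\lambda>0$, $(D',\lambda d')$ is the normalized HSIC pair of some law.*

*Proof.* Add to each $A_k$ a private element of small weight, and take $\pi_i=\delta\sqrt{a_i}$. By (A.2), the resulting $D'$ approaches $D$ as $M\to\infty$, then $\delta\to0$, and then the added weights vanish.

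Set $t_i=0$ outside the private elements. By (A.3), $J_k$ is a positive multiple of $t_i^2$, where $i$ is the private element of $A_k$. Every sufficiently small non-negative relevance vector is therefore attained. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.2

Assume $m\varepsilon_n\le1/3$ and $V_s>0$, since otherwise the bound is trivial. Put $\rho=s/m$ and $r=\widehat d-\widehat D\widehat\theta$. Because $\widehat D$ has unit diagonal, coordinatewise minimality means

$$\widehat\theta_k/\lambda\in T\big((\widehat\theta_k+r_k)/\lambda\big)\quad\text{for all }k.$$

Lemma A.1 and regularity give

$$
r_k\le\lambda\ \text{ for all }k,\qquad
\widehat\theta_k\ge\tau\lambda\ \text{ and }\ \widehat\theta_kr_k\ge\tau(1-\tau)\lambda^2\ \text{ for }k\in\widehat S.\tag{B.1}
$$

Let $Q=\|\widehat\theta\|_D$ and $q=Q/(\lambda\sqrt m)$. By (2.2), $q>0$ and $q\ge\tau$. The inequalities in (3.1) therefore apply at $q$, by continuity if $q=\tau$.

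Let $\xi=\|r-(d-D\widehat\theta)\|_\infty$, so that $\xi\le\varepsilon_n(1+\sqrt mQ)$. By (B.1) and (2.2),

$$
0\le\frac{\tau(1-\tau)\lambda^2m}{Q}\le\frac{r^\top\widehat\theta}Q\le\frac{d^\top\widehat\theta}Q-Q+\sqrt m\,\xi.
$$

Since $d^\top\widehat\theta\le Q$, this yields $Q\le4/3+Q/3$. Hence $Q\le2$ and $\xi\le3\sqrt m\,\varepsilon_n$. The same display now gives

$$
\sqrt{V(\widehat S)}\ge\frac{d^\top\widehat\theta}Q\ge\lambda\sqrt m\,f_\tau(q)-3m\varepsilon_n.\tag{B.2}
$$

Choose an $s$-sparse $v\ge0$ with $\|v\|_D=1$ and $d^\top v=\sqrt{V_s}$. Put $c=v^\top D\widehat\theta/Q\le1$. Since $\|v\|_1\le\sqrt s$ and $r_k\le\lambda$,

$$
\sqrt{V_s}\le cQ+(\lambda+\xi)\sqrt s\le\lambda\sqrt m\,(\sqrt\rho+cq)+3\sqrt{ms}\,\varepsilon_n.\tag{B.3}
$$

Bound $c$ by $1$, multiply (B.3) by $\beta_\tau(\rho)$, and apply (3.1) and (B.2). This proves the first claim.

Under Assumption 2.1, take $v=\theta_0/\|\theta_0\|_D$. Then $d^\top\widehat\theta/Q=c\sqrt{V_s}$. If $c\ge\alpha_\tau(\rho)$, the first inequality in (B.2) proves the claim. Otherwise, bound $c$ by $\alpha_\tau(\rho)$ in (B.3), multiply by $\alpha_\tau(\rho)$, and apply (3.1) and (B.2).

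The corollary follows from Lemma A.3 by squaring, since $V_s\le1$. ∎

### B.2 Proof of Theorem 3.3

We call the statement with Assumption 2.1 the *sparse case*, and the other the *general case*. Fix $e<1$ larger than the relevant $\alpha$ or $\beta$. It suffices to obtain an efficiency of at most $e^2$, up to an arbitrarily small error.

**Step 1: parameters.** We find a good $u>1$, with $T(u)=\{x\}$ and $r=u-x$, and numbers $q>x$ and $w\in(0,1)$ such that

$$
f:=q+xr/q<e(\sqrt\rho+wq).\tag{B.4}
$$

In the sparse case we require $w=e$. In the general case it is enough to verify (B.4) at $w=1$ and then decrease $w$ slightly.

Suppose that $P$ is regular and that $e$ exceeds the constant with index $\tau$. By (3.1), some $q>\tau$ satisfies $f_\tau(q)<e(\sqrt\rho+wq)$. As good values $u$ decrease to $1$, we have $x\to\tau$ and $xr\to\tau(1-\tau)$. So (B.4) holds for good $u$ close to $1$.

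Now let $P$ be arbitrary, with $e$ above the constant with index $1/2$. Put $z=1-ew$. The proof of Lemma A.3 shows that $\sqrt z<e\sqrt\rho$. Choose a good $u>1$ with $u\sqrt z<e\sqrt\rho$, and set $q=x/\sqrt z$. Then

$$f-ewq=zq+xr/q=u\sqrt z<e\sqrt\rho.$$

**Step 2: the redundancy matrix.** For large $m$, choose integers $j_1,\dots,j_s\in[1,m]$ whose harmonic mean $j$ is close to $q^2/x^2$. The two values $1$ and $\lceil q^2/x^2\rceil$ suffice. Replace $q$ by $x\sqrt j$, which preserves (B.4).

Take one element $(l,I)$ for each $l\le s$ and each $I\subseteq\{1,\dots,m\}$ of size $j_l$. Give it weight $j_l^{-2}\binom m{j_l}^{-1}$. There are two groups of features.

- The $k$-th feature of $S$, for $k\le m$, has the set $\{(l,I):k\in I\}$.
- The $l$-th feature of $S_0$, for $l\le s$, has all elements $(l,I)$ and a private element of weight $(w^{-2}-1)j_l^{-2}$.

A set of the first group has weight $s/(jm)$, and two of them share weight $s(1-1/j)/\{m(m-1)\}$. The sets of the second group are disjoint. The $l$-th has weight $(wj_l)^{-2}$ and shares weight $1/(j_lm)$ with each set of the first group.

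With $\varrho=(j-1)/(m-1)$, the matrix of Lemma A.5 is therefore

$$
D_{SS}=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top,\qquad
D_{SS_0}=w\sqrt{\frac j{ms}}\,\mathbf 1\mathbf 1^\top,\qquad
D_{S_0S_0}=I.
$$

Its eigenvalues are $1-\varrho$, $1$ and those of $\begin{pmatrix}j&w\sqrt j\\ w\sqrt j&1\end{pmatrix}$. They stay bounded away from zero and infinity as $m$ grows.

**Step 3: the relevance vector.** On $S$, set $d_k=jx+r=\sqrt j\,f$, which is positive because it equals $(j-1)x+u$. On $S_0$, set $d_l=\delta:=f/(e\sqrt\rho)$. Then

$$V(S)=mf^2,\qquad V(S_0)=s\delta^2,\qquad V(S)/V(S_0)=e^2.$$

In the sparse case $w=e$, and direct multiplication gives $d=D\theta_0$ with $\theta_0=\delta\mathbf 1_{S_0}$.

**Step 4: a stable point.** Let $\Phi(\theta)=\frac12\theta^\top D\theta-d^\top\theta+\sum_kP(\theta_k)$ and $\bar\theta=x\mathbf 1_S$. Put $u_k=\bar\theta_k+d_k-(D\bar\theta)_k$. On $S$ we have $u_k=u$. On $S_0$, (B.4) gives

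$$u_k=u_0:=\delta-wq/\sqrt\rho<1.$$

Hence $T(u_k)=\{\bar\theta_k\}$ for every $k$.

By (2.4), $\psi_{u_0}(y)-\psi_{u_0}(0)\ge(1-u_0)y$. Let $c$ be the constant of the good point $u$. For small feasible $\Delta$,

$$
\begin{aligned}
\Phi(\bar\theta+\Delta)-\Phi(\bar\theta)
&=\sum_k\{\psi_{u_k}(\bar\theta_k+\Delta_k)-\psi_{u_k}(\bar\theta_k)\}+\tfrac12\Delta^\top(D-I)\Delta\\
&\ge(c-\varrho/2)\|\Delta_S\|_2^2+(1-u_0-\|\Delta_S\|_1)\|\Delta_{S_0}\|_1.
\end{aligned}
$$

For large $m$ we have $\varrho<2c$, so $\bar\theta$ is a strict local minimizer.

**Step 5: passage to a sample.** Choose a compact box $\mathcal N=\prod_k\mathcal N_k$ that is a neighbourhood of $\bar\theta$ in $\mathbb R_+^p$ and on which $\bar\theta$ is the only minimizer of $\Phi$. Let $(D',d')\to(D,d)$, with $D'$ symmetric and of unit diagonal. Let $\theta'$ minimize the corresponding criterion on $\mathcal N$.

Uniform convergence and lower semicontinuity give $\theta'\to\bar\theta$. So $\theta'$ is eventually a local minimizer, and the corresponding $u_k'$ tend to $u_k$. By Lemma A.1(3), eventually $T(u_k')\subseteq\mathcal N_k$. Since $\theta_k'$ minimizes $\psi_{u_k'}$ on $\mathcal N_k$, it belongs to $T(u_k')$. Its support is $S$, because $u'_k>1$ on $S$ and $u'_k<1$ on $S_0$. Thus every pair in an open neighbourhood $\mathcal O$ of $(D,d)$ has a stable point with support $S$.

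Take $D'$ from Lemma A.5. Set $d'=D'\theta_0$ in the sparse case and $d'=d$ in the general case. If $D'$ is close enough to $D$, then $(D',d')\in\mathcal O$. The eigenvalues and the ratio $V(S)/V(S_0)$ also change arbitrarily little.

Choose a law with pair $(D',\lambda d')$. In the sparse case it satisfies Assumption 2.1 with the vector $\lambda\theta_0$. By consistency of V-statistics, $(\widehat D,\widehat d/\lambda)\in\mathcal O$ with probability tending to one. Multiplying its stable point by $\lambda$ gives a stable point of (2.3). ∎

### B.3 Proof of Proposition 3.4

For each of these penalties, $P(x)+\zeta x^2/2$ is convex for some $\zeta<1$. Let the $F_i$ and $E_{ik}$ be independent standard normal variables, and set

$$X_{ik}=\sqrt t\,F_i+\sqrt{1-t}\,E_{ik},\qquad Y=s^{-1/2}\sum_{i=1}^sF_i.$$

Group $i=1$ has $m$ features, and each of the other $s-1$ groups has $m+1$.

All relevances equal one number $\delta>0$. The matrix $D$ is block diagonal, with a common off-diagonal entry $\varrho>0$ inside the blocks. This entry depends only on $t$. It tends to zero with $t$, because the law of each pair tends in total variation to the product of its marginals. Fix $t$ so that $1-\varrho>\zeta$.

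The criterion is then strongly convex. By symmetry, its minimizer takes a single value $x_N$ on a group of size $N$. All values vanish if $\lambda\ge\delta$. Otherwise $x_N>0$ solves

$$\{1+(N-1)\varrho\}x+\lambda P'(x/\lambda)=\delta,$$

where no penalty corresponds to $\lambda=0$ and no last term on the left. The left side increases strictly in $x$ and in $N$, so $x_m>x_{m+1}$.

The $m$ largest coordinates therefore form group 1, whose value is

$$m\delta^2/\{1+(m-1)\varrho\}\le\delta^2/\varrho.$$

One feature from each group gives the value $s\delta^2$. Take $C=1/\varrho$. ∎

### B.4 Proof of Theorem 4.1

We use the following consequence of Arora et al. (1998) and Raz (1998), in the regular form given by Feige (1998, Section 2).

> *For every $\gamma>0$ there is an integer $R$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $\mathcal V\cup\mathcal W$, with degrees between $1$ and $R$, and a map $f_{vw}:[R]\to[R]$ on each edge. Labels $(a_v),(b_w)$ satisfy the edge $vw$ if $f_{vw}(a_v)=b_w$. Distinguish YES instances, where some labeling satisfies every edge, from NO instances, where every labeling satisfies at most a fraction $\gamma$.*

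Here $[R]=\{1,\dots,R\}$. Fix an integer $h\ge2$ with $3/\sqrt h\le\epsilon/2$, and take $\gamma=h^{-5}$. The features are the pairs $k=(v,a)\in\mathcal V\times[R]$. Put $s=|\mathcal V|$, so that $p=Rs$. By taking disjoint copies, we may assume that $p$ is large.

**Step 1: a set system.** Let $\Omega$ consist of the tuples $(w,v_1,\dots,v_h,g)$, where $w\in\mathcal W$, each $v_i$ is a neighbour of $w$, and $g:[R]\to[h]$. Expectations below refer to the uniform law on $\Omega$. Define

$$A^0_{(v,a)}=\{(w,v_1,\dots,v_h,g):\ v\text{ is adjacent to }w,\ v_{g(f_{vw}(a))}=v\}.$$

By biregularity, each of these sets has probability $1/s$. Its size $L=|\Omega|/s$ satisfies $1\le L\le R^hh^R$.

Let $G_{kl}=|A_k^0\cap A_l^0|/L$. Each element lies in at most $hR$ sets, so $\lambda_{\max}(G)\le hR$. For $\theta\ge0$, put $\Xi=\sum_k\theta_k\mathbf 1_{A_k^0}$. Define

$$F(S)=\frac1s\max_\theta\{2\|\theta\|_1-\theta^\top G\theta\}=\max_\theta\mathbb E[2\Xi-\Xi^2]\le1,$$

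with $\theta\ge0$ supported in $S$.

In a YES instance, let $S_0=\{(v,a_v):v\in\mathcal V\}$ come from a satisfying labeling. A tuple lies in $A^0_{(v,a_v)}$ exactly when $v=v_{g(b_w)}$. These $s$ sets therefore partition $\Omega$, and

$$G\mathbf 1_{S_0}=\mathbf 1,\qquad F(S_0)=1.\tag{B.5}$$

**Step 2: NO instances.** We show that every set $S$ of size $m\ge1$ satisfies

$$F(S)\le\frac m{m+s}+\frac3{\sqrt h}.\tag{B.6}$$

For $\theta\ge0$, let

$$x_v=\sum_a\theta_{(v,a)},\qquad y_i(b)=\sum_{a:\,f_{v_iw}(a)=b}\theta_{(v_i,a)}.$$

Then $\Xi=\sum_by_{g(b)}(b)$. The values $g(b)$ are independent, so the average of $\Xi^2$ over $g$ is

$$\Big(\frac1h\sum_ix_{v_i}\Big)^2+\frac1h\sum_i\|y_i\|_2^2-\Big\|\frac1h\sum_iy_i\Big\|_2^2.$$

Averaging over the remaining coordinates gives

$$
\mathbb E\Xi^2=\frac1h\mathbb Ex_{v_1}^2+\Big(1-\frac1h\Big)\mathbb E\big[x_{v_1}x_{v_2}+\|y_1\|_2^2-y_1^\top y_2\big].\tag{B.7}
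$$

The bracket is non-negative because $y_1^\top y_2\le x_{v_1}x_{v_2}$.

Let $\theta$ attain $F=F(S)$. Optimality under scaling gives $\mathbb E\Xi^2=\mathbb E\Xi=\mathbb Ex_{v_1}=F\le1$. By (B.7), $\mathbb Ex_{v_1}^2\le h$.

Obtain $\theta'$ by setting to zero all coordinates at vertices with $x_v>h^2$. Mark the corresponding quantities with primes, and put $z=\mathbb Ex'_{v_1}$. Then $z\ge F-1/h$ and $\mathbb E\Xi'^2\le F$. We bound the three terms of the bracket for $\theta'$.

- Given $w$, the vertices $v_1,v_2$ are independent with the same law. So $\mathbb E[x'_{v_1}x'_{v_2}]\ge z^2$.
- Since $\theta'$ is non-negative and $m$-sparse, $\mathbb E\|y_1'\|_2^2\ge\|\theta'\|_2^2/s\ge(s/m)z^2$.
- Give each $v$ a random label that equals $a$ with probability at least $\theta'_{(v,a)}/h^2$. Let each $w$ choose a uniform neighbour, draw a fresh label from that neighbour's distribution, and adopt its image. The expected fraction of satisfied edges is at least $h^{-4}\mathbb E[y_1'^\top y_2']$. So $\mathbb E[y_1'^\top y_2']\le h^4\gamma=1/h$.

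Applying (B.7) to $\theta'$ gives

$$(1+s/m)z^2\le\frac h{h-1}F+\frac1h\le F+\frac3h\le z+\frac4h.$$

Hence $z\le m/(m+s)+2/\sqrt h$, and (B.6) follows.

**Step 3: the laws.** Use (A.1), where $A_k$ consists of $A^0_k$ and one private element. Take $M=2^{3p}$. On $\Omega$, take $t_i=1/2$ and $\pi_i=\pi$, the power of two in $(1/(8|\Omega|),1/(4|\Omega|)]$. The private element of $A_k$ has $\pi_i=\nu$ and $t_i=t^{(k)}$. The choice of $\nu$ depends on the class.

- For class 1, take $\nu=2^{-p}$. The $t^{(k)}$ are chosen in Step 4.
- For class 2, take $t^{(k)}=0$ and $\nu=\pi/R'$. Here $R'\ge R$ is a fixed power of two with $R'^{-2}\le\epsilon/4$.

In both cases the probabilities sum to at most one, and $\mu:=\nu^2/(L\pi^2)\le\epsilon/4$ for large $p$. All $\Pi_k$ equal $\Pi=L\pi^2+\nu^2$, and $p\Pi\to0$. Lemma A.4 gives

$$H=2L\pi^2(G+\mu I+E),\qquad J_k=(1+o(1))L\pi^2/2,$$

uniformly in $k$, where $E\to0$ in spectral norm.

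Thus $H_{kk}$ is of order $p^{-2}$ and $\lambda_{\max}(D)$ is bounded. For class 2, $\mu$ is bounded below, and so is $\lambda_{\min}(D)$.

The value $V(S)$ is the maximum of $(J^\top y)^2/y^\top Hy$ over nonzero $y\ge0$ supported in $S$. Likewise, $sF(S)$ is the maximum of $\|y\|_1^2/y^\top Gy$. For such $y$ we have $\|y\|_2^2\le y^\top Gy$. In a YES instance it follows that $V(S_0)$ is of order $1/p$, so the law is admissible. It also follows that, uniformly in $S$,

$$V(S)/V_s\le(1+\mu+o(1))F(S)\le F(S)+\epsilon/4+o(1).$$

**Step 4: exact sparsity in class 1.** Consider a YES instance. Since $1/M=\nu^3$, (A.2) and (B.5) give

$$\sum_{l\in S_0}H_{kl}=\Gamma+2\nu^2\mathbf 1\{k\in S_0\}+o(\nu^2),\qquad\Gamma=2L\pi^2(1-2\pi)+4s\Pi^2.$$

Put $\omega=\Pi/(2\Gamma)=1/4+o(1)$. Then

$$\omega\sum_{l\in S_0}H_{kl}=\frac{L\pi^2}2+\frac{\nu^2}2\big(1+\mathbf 1\{k\in S_0\}+o(1)\big).$$

By (A.3), $J_k$ is continuous in $t^{(k)}$ and does not depend on the other private parameters. It equals $L\pi^2/2+o(\nu^2)$ at $t^{(k)}=0$, and $L\pi^2/2+2\nu^2+o(\nu^2)$ at $t^{(k)}=1$. We can therefore choose each $t^{(k)}$ so that $J_k=\omega\sum_{l\in S_0}H_{kl}$ exactly.

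This says that $d=D\theta_0$, where $\theta_{0,l}=\omega\sqrt{H_{ll}}\,\mathbf 1\{l\in S_0\}$. The nonzero entries are of order $1/p$. Also, (A.2) gives

$$\lambda_{\min}(H)\ge2\nu^2(1-2\nu)-O(p\nu^3)>0.$$

So the law belongs to class 1.

**Step 5: the decision rule.** Let $\mathbb Q$ be the law with all $t^{(k)}=0$. It can be sampled exactly in polynomial time, without knowing a labeling. For class 2 it is the law of Step 3. For class 1 it is within total variation $2p2^{-p}$ of the law of Step 4.

Suppose that a procedure achieves (4.1). Run it on draws from $\mathbb Q$, and reject if it exceeds its time bound. Compute $F(\widehat S)$ by convex quadratic programming, and accept if

$$F(\widehat S)>\frac{|\widehat S|}{|\widehat S|+s}+\frac\epsilon2.$$

By (B.6), a NO instance is never accepted. The procedure uses polynomially many draws, so Steps 3 and 4 show that a YES instance is accepted with probability at least $1/2-o(1)$. Hence NP = RP. ∎

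### B.5 Proof of Proposition 4.2

Define $\widehat V$ from $(\widehat D,\widehat d)$ as $V$ is defined from $(D,d)$. By (2.2), the maximizers in both definitions have $\ell_1$ norm at most $\sqrt{|S|}$. Hence

$$|\widehat V(S)-V(S)|\le3|S|\varepsilon_n.\tag{B.8}$$

Let $\widetilde\theta\ge0$ maximize the concave quadratic

$$2\widehat d^\top\theta-\theta^\top\widehat D\theta-\|\theta\|_1^2/m.$$

Testing multiples of a vector attaining $\widehat V_s$ and using (2.2), we see that the maximum is at least $\widehat V_s/(1+s/m)$.

If $\widetilde\theta=0$, return the empty set. Otherwise, draw $m$ indices independently, with probabilities proportional to $\widetilde\theta$. Form $\theta'$ by adding $\|\widetilde\theta\|_1/m$ to each drawn coordinate. Since $\widehat D$ has unit diagonal,

$$\mathbb E\theta'=\widetilde\theta,\qquad\mathbb E[\theta'^\top\widehat D\theta']=(1-1/m)\widetilde\theta^\top\widehat D\widetilde\theta+\|\widetilde\theta\|_1^2/m.$$

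The mean of $2\widehat d^\top\theta'-\theta'^\top\widehat D\theta'$ is therefore at least $\frac m{m+s}\widehat V_s$. Its conditional means given the first draws are explicit quadratic expressions. So the indices can be fixed one at a time without decreasing the mean.

The resulting support satisfies $\widehat V(\widehat S)\ge\frac m{m+s}\widehat V_s$. Two applications of (B.8) give

$$V(\widehat S)\ge\frac m{m+s}(V_s-3s\varepsilon_n)-3m\varepsilon_n\ge\frac m{m+s}V_s-6m\varepsilon_n.\qquad∎$$
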